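# Gradient Flows for In-Context Learning with Nearly Gaussian Inputs: Universality and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the population gradient flow of one linear attention head, with all weights trained, on in-context regression in dimension $d$ with context length $N$. First, we prescribe any gradient flow on a closed manifold. For large $d$ and $N\ge5d^2$, an arbitrarily small perturbation of the standard Gaussian inputs reproduces it, up to a small $C^1$ error and a rescaling of time. It appears on an invariant manifold that is attracting within its level set of the conserved quantity. Next, for isotropic inputs satisfying a moment condition and $N\ge Cd$, we locate up to an additive constant the context length at which almost everywhere convergence to a global minimum is lost. It follows that deciding this convergence is coNP-hard, even for nearly Gaussian inputs.

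> *On sera frappé de la complexité de cette figure, que je ne cherche même pas à tracer.*
> Henri Poincaré, *Les méthodes nouvelles de la mécanique céleste*, III, 1899

## 1. Introduction

A transformer learns in context when it predicts the label of a query from the examples in its prompt, with its weights held fixed. The basic mathematical model for acquiring this ability is the gradient flow of a linear attention head on random regression problems [2].

Lu, Lu and Nowicki [1] derived this flow for Gaussian inputs and all the weights $(U,z,Z,v)$. They described its phase portrait in two cases: the *simplified system* $z=Z=0$, and the complete system with $d=1$. In both cases the critical points are explicit, each invariant leaf carries two or four attractors, and every attractor is a global minimum.

### 1.1 Our Goals

We ask how far such a description can extend. Is there a list of possible phase portraits for the complete system? Failing that, is there an efficient test for convergence to a global minimum from almost every initial condition?

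Once the inputs may deviate slightly from the Gaussian law, every Morse–Smale gradient portrait occurs, and no efficient test exists unless P = NP. The deviations we use change neither the simplified system nor the global minima.

### 1.2 Our Contributions

Throughout, the inputs have identity covariance, the tasks are standard Gaussian, and the labels are noiseless.

1. In Theorem 4.1, we show that the flow is universal among gradient flows. For large $d$ and $N\ge5d^2$, any gradient field on a closed manifold is reproduced on an attracting invariant manifold of any prescribed leaf, up to a small $C^1$ error and a time scale. The input density is within a factor $1\pm\eta$ of the Gaussian one, for any $\eta>0$. Such inputs can also produce $2^{d+1}$ suboptimal attractors on a leaf, or make one weight change sign $2^{\lfloor d/2\rfloor-2}$ times.

2. In Theorem 5.1, we find the critical context length for the regular laws of Sec. 2, in large dimension:
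$$N_*=4d^2+\Big(4\rho-\sqrt3-\frac{9-\sqrt3}{2}\,\chi_{\max}\Big)d. \tag{1}$$
Here $\rho=\mathbb E|x|^4/d-d-2$, and $\chi_{\max}$ is the largest excess kurtosis of a one-dimensional projection. Almost every trajectory converges to a global minimum if $Cd\le N\le N_*-C$. An open set of trajectories fails to do so if $N\ge N_*+C$.

3. In Theorem 5.2, we prove that deciding this convergence is coNP-hard. This holds for densities within a factor $1\pm d^{-\beta}$ of the Gaussian one, for any fixed $\beta<1$. The hard instances have $N$ close to $4d^2$.

### 1.3 Previous Works

The global minimizers of the one-layer loss were identified in [2, 3, 4]. Zhang, Frei and Bartlett [2] proved convergence from a balanced initialization with $z=Z=0$, and left other initializations open. The multi-head dynamics in [5] uses the same restriction, and the asymptotic theory in [6] sets $z=0$. With sufficiently many heads, spurious minima are absent in a related forecasting model [7]. The closest analysis of the complete single-head flow that we know is [1].

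For Markovian prompts, Ding, Lu, Lu, Nowicki and Gao [8] showed that recovering weights which realize the optimum of a relaxed problem is NP-hard. In our instances the optimal weights are known in closed form. The hardness concerns whether training reaches them.

Universality of a class of equations has been studied by Tao [9] for potential wells and by Torres de Lizaur [10] for the Euler equations. Welper [11] obtains universality of gradient descent by designing the network. Here the architecture is the standard one, and only its size and the input law vary.

Several of our tools are borrowed. The Nash embedding and the lifting of polynomials to quadratic equations are used in [9] and [10], respectively. Eliminating the linear variables is the method of [12]. Encoding cliques by a quartic on the sphere goes back to [13, 14]. The frequency doubling in Corollary 3 is modeled on Nesterov's Chebyshev–Rosenbrock function [15].

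### 1.4 Organization of the Paper

Sec. 2 introduces the model and the input laws. Sec. 3 derives the equations for a reduced loss. Universality is proved in Sec. 4, and the threshold and its hardness in Sec. 5. Sec. 6 concludes, and Appendix A contains one expansion.

## 2. Preliminaries and Notations

Let $d\ge2$. The inputs $x_1,\dots,x_N,x_q$ are independent with law $\mu$, and the task $w\sim\mathcal N(0,I_d)$ is independent of them. The weights are $a=(z,v)\in\mathbb R^d\times\mathbb R$ and $B=(U,Z)\in\mathbb R^{d\times d}\times\mathbb R^d$. With $S=\frac1N\sum_nx_nx_n^\top$, the prediction of [1, 2] is
$$\hat y=w^\top S(vU+zZ^\top)x_q+\Big[z^\top\Big(S+\frac{x_qx_q^\top}{N}\Big)Ux_q+v\,(w^\top Sw)\,Z^\top x_q\Big]. \tag{2}$$
We study the gradient flow of $L=\frac12\mathbb E(\hat y-w\cdot x_q)^2$. Matrices carry the Frobenius norm and inner product unless stated otherwise.

We call $\mu$ *$M$-regular* if it has a density and, for some scalar $m$ and all matrices $H$,
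$$\mathbb E\,xx^\top=I,\qquad \mathbb E\,|x|^2xx^\top=mI,\qquad \mathbb E(x^\top Hx-\operatorname{Tr}H)^4\le M^4\|H\|^4 .$$
Put $\rho=m-d-2$. For a unit vector $\theta$, put $\chi(\theta)=\mathbb E(\theta\cdot x)^4-3$, and let $\chi_{\max}=\max\chi$. Constants in $O(\cdot)$ depend only on $M$. In particular $\chi=O(1)$ and $m-d=\operatorname{Var}(|x|^2)/d\in[0,M^2]$.

For example, let the coordinates be i.i.d., centered, of variance one, with a density and a finite eighth moment. The law is then regular with $M$ independent of $d$, by Whittle's inequality [16].

Our perturbations are as follows. Let $h$ be a harmonic quartic form on $\mathbb R^D$, $2\le D\le d$, whose supremum norm on the unit sphere satisfies $\|h\|_\infty\le1$. Write $x'$ for the first $D$ coordinates of $x$. Let $\mu_h$ have density
$$1+h(x'/|x'|)$$
with respect to $\mathcal N(0,I_d)$.

**Lemma 2.1.** *The law $\mu_h$ is $4$-regular, with $\rho=0$ and*
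$$\chi(\theta)=\frac{24\,h(\theta')}{(D+4)(D+6)}.$$
*If $D=d$, the moments $\mathbb E(\theta\cdot x)^2|x|^4$, $\mathbb E(\theta\cdot x)^4|x|^2$ and $\mathbb E(\theta\cdot x)^6$ exceed their Gaussian values by $0$, $(d+4)\chi(\theta)$ and $15\frac{d+4}{d+8}\chi(\theta)$.*

*Proof.* Expectations in this proof are Gaussian. The radius $|x'|$, the direction $x'/|x'|$ and the remaining coordinates are independent. On the sphere, $h$ is orthogonal to all polynomials of degree at most three. This gives the total mass, the covariance, $\rho=0$ and the first difference.

For a form $F$ of degree $2j$ on $\mathbb R^D$, polar coordinates and integration by parts with $\Delta h=0$ give
$$\mathbb E\big[F(x')h(x'/|x'|)\big]=\frac{\mathbb E[h(\partial)F]}{(D+2j)(D+2j+2)}.$$
Apply this to $(\theta'\cdot x')^4$ and $(\theta'\cdot x')^6$. When $D=d$, an extra factor $|x|^2$ multiplies a fourth moment by $d+4$. Finally, $\mathbb E(x^\top Hx-\operatorname{Tr}H)^4\le60\|H\|^4$, and the density ratio is at most $2$. ∎

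**Lemma 2.2.** *Let $\mu$ be regular. Then $\mathbb E\hat y^2\ge c|a|^2|B|^2$ for some $c>0$. The leaves $K_\kappa=\{|a|^2-|B|^2=\kappa\}$ are invariant, and every trajectory converges to a critical point.*

*Proof.* The part of the bilinear expression $\hat y$ that depends on $x_1$ is
$$\tfrac1N\,(z+vw)^\top x_1\cdot x_1^\top(U+wZ^\top)x_q .$$
This is a nonzero polynomial when $a\ne0$ and $B\ne0$. Since $\mu$ has a density, the inequality follows by compactness.

The symmetry $L(ta,B/t)=L(a,B)$ gives the conservation of $\kappa$. Along a trajectory $L$ is bounded, hence so is $|a||B|$, and hence so are $a$ and $B$. Bounded trajectories of an analytic gradient flow converge, by Łojasiewicz's theorem [17]. ∎

## 3. System of Equations for the Reduced Loss

### 3.1 Global Minima

Let $\mu$ be regular and put $\gamma=1+(m-1)/N$, so that $\mathbb ES^2=\gamma I$. The first term of (2) and the target are odd in $w$, while the bracket is even. Therefore
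$$L=L_*+\frac1{2\gamma}\big\|\gamma(vU+zZ^\top)-I\big\|^2+\frac12\mathbb E[\cdots]^2,\qquad L_*=\frac d2\Big(1-\frac1\gamma\Big),$$
where $[\cdots]$ is that bracket.

If $L=L_*$, then $v\neq0$ by rank. The vanishing of the bracket then gives $Z=0$, and after that $z=0$. Thus the global minima are exactly the points
$$z=Z=0,\qquad vU=I/\gamma .$$

**Remark 3.1.** On $z=Z=0$ the loss depends on $\mu$ only through $m$. All the laws $\mu_h$ therefore have the same simplified system, global minima and optimal loss as the Gaussian law.

### 3.2 Elimination of the Linear Variables

For $z\ne0$ and $v\neq0$, we use the scale-invariant coordinates
$$\theta=\frac z{|z|},\qquad \tau=\frac{dv^2}{|z|^2},\qquad W=\gamma vU,\qquad P=\gamma|z|Z,$$
and we abbreviate $u=W^\top\theta$. The parameters enter through
$$\epsilon=\frac d{\gamma N},\qquad \nu=\epsilon d=\frac{d^2}{N+m-1},\qquad b=\frac{m-d}{\gamma N}.$$
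The law enters through
$$T=\mathbb E[(\theta\cdot x)^2xx^\top]-\theta\theta^\top,\qquad g(W)=\mathbb E[(\theta\cdot x)(x^\top Wx)\,x],$$
$$R(W)=\mathbb E[(\theta\cdot x)^2(x^\top Wx)^2]-|g(W)|^2 .$$
Write $A(W)=\langle W,TW\rangle+R(W)/N=\langle W,\mathcal AW\rangle$ with $\mathcal A$ self-adjoint. Let $g^*$ be the adjoint of $g$, and put $s=\theta^\top T\theta=2+\chi(\theta)$.

**Lemma 3.1.** *We have $T\succeq0$, $\operatorname{Tr}T=m-1$, $\|T-I\|=O(1)$, $g(I)=m\theta$, and*
$$|g(W)-(\operatorname{Tr}W)\theta|=O(\|W\|),\quad \|g^*(\lambda)-(\theta\cdot\lambda)I\|=O(|\lambda|),\quad 0\le R(W)=O(\|W\|^2).$$
*In particular, $\mathcal A$ is positive semidefinite with operator norm $O(1)$.*

*Proof.* The matrix $T$ is the covariance of $(\theta\cdot x)x$. Its trace and $g(I)$ follow from the definition of $m$.

The operator $\mathcal C(H)=\mathbb E[(x^\top Hx-\operatorname{Tr}H)xx^\top]$ has norm at most $M^2$, by Cauchy–Schwarz. The bounds on $T$, $g$ and $g^*$ follow from
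$$T=I-\theta\theta^\top+\mathcal C(\theta\theta^\top),\qquad g(W)=(\operatorname{Tr}W)\theta+\mathcal C(W)\theta .$$
Finally, $R(W)$ is the squared $L^2$ distance from $(\theta\cdot x)(x^\top Wx)$ to the linear functions. So $R(W)\le\mathbb E(\theta\cdot x)^2(x^\top Wx-\operatorname{Tr}W)^2=O(\|W\|^2)$. ∎

**Lemma 3.2.** *The function $\Phi=2\gamma(L-L_*)$ equals*
$$\|W+\theta P^\top-I\|^2+\frac d{\gamma\tau}\Big|u+\frac{g(W)}N+\tau P\Big|^2+\frac\epsilon\tau A(W)+2b\,u\cdot P+(2+b)\tau|P|^2. \tag{3}$$

*Proof.* The bracket in (2) is $\frac1\gamma\big(\frac{|z|}vY_1+\frac v{|z|}Y_2\big)$, where
$$Y_1=\theta^\top(S+x_qx_q^\top/N)Wx_q,\qquad Y_2=(w^\top Sw)\,P\cdot x_q .$$
We use $\mathbb E[(\operatorname{Tr}S)S]=(d+\gamma b)I$ and $\mathbb E_w(w^\top Sw)^2=(\operatorname{Tr}S)^2+2\operatorname{Tr}S^2$. They give
$$\begin{aligned}
\mathbb EY_1^2&=|u|^2+\tfrac1N\langle W,TW\rangle+\tfrac2Nu\cdot g(W)+\tfrac1{N^2}\mathbb E(\theta\cdot x)^2(x^\top Wx)^2,\\
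\mathbb EY_1Y_2&=(d+\gamma b)\,u\cdot P+\tfrac dN\,g(W)\cdot P,\\
\mathbb EY_2^2&=d(d+\gamma b+2\gamma)|P|^2 .
\end{aligned} \tag{4}$$
Substitute into
$$\Phi=\|W+\theta P^\top-I\|^2+\tfrac1\gamma\big(\tfrac d\tau\mathbb EY_1^2+2\mathbb EY_1Y_2+\tfrac\tau d\mathbb EY_2^2\big)$$
and complete the square. ∎

### 3.3 Complete System of Equations

By Lemma 2.2, $\Phi$ is a strictly convex quadratic in $(W,P)$. Denote its minimum by $\phi(\theta,\tau)$. Differentiating (3), we obtain the following.

**Proposition 1.** *The minimizer $(W,P)$, together with an auxiliary vector $\lambda$ and $k=P+\lambda$, is the unique solution of*
$$W+\tfrac\epsilon\tau\mathcal AW=I-\theta(k+bP)^\top-g^*(\lambda)/N, \tag{5}$$
$$(1+b)u+(1+\tau+b\tau)P+\tau k=\theta, \tag{6}$$
$$u+g(W)/N+\tau P=\tfrac{\gamma\tau}d\lambda . \tag{7}$$
*At this solution,*
$$\partial_\tau\phi=2P\cdot k+b|P|^2-\frac\gamma d|\lambda|^2-\frac\epsilon{\tau^2}A(W). \tag{8}$$

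The leading terms of the solution will be expressed by
$$q_0=\frac{1-\tau}{1+\tau^2},\qquad l_0=\frac{2\tau}{1+\tau^2},\qquad k_0=q_0+l_0,\qquad p_0=1-k_0=-\tau q_0,$$
$$f(\tau)=2\tau^2q_0k_0=\frac{2\tau^2(1-\tau^2)}{(1+\tau^2)^2}=\frac14-\frac{(3\tau^2-1)^2}{4(1+\tau^2)^2}. \tag{9}$$

## 4. Analysis of the System for Long Contexts

For Gaussian inputs we find an attracting sphere of critical points. Passing to $\mu_{\delta h}$ creates a slow drift along $\nabla h$ on that sphere. We also show that harmonic quartics $h$ can encode every gradient flow.

### 4.1 Invariant Manifolds

Let $X$ be a closed manifold. A vector field $F$ on a manifold $\mathcal Y$ *contains* a vector field $G$ on $X$ if
$$F\circ\iota=c\,D\iota\,G$$
for a constant $c>0$ and a $C^1$ embedding $\iota:X\to\mathcal Y$ with asymptotically stable image. This relation is transitive, because an attractor inside an attractor is an attractor [18, Ch. II].

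Let $\mathcal U$ be a $C^1$-open set of vector fields on $X$. A smooth function $V$ on a closed Riemannian manifold *realizes* $\mathcal U$ if every field sufficiently $C^1$-close to $-\nabla V$ contains a member of $\mathcal U$. This property is $C^2$-open in $V$. It is unchanged when $V$ or the metric is multiplied by a positive constant.

A closed submanifold $\Sigma$ is a *nondegenerate minimum* of $V_0$ if it consists of critical points and the Hessian is positive definite on its normal spaces. We use two classical facts about such a $\Sigma$.

- Every field $C^1$-close to $-\nabla V_0$ has an asymptotically stable invariant manifold $C^1$-close to $\Sigma$ [19, Thm. 4.1].
- The map $\pi$ that sends a point near $\Sigma$ to its limit under $-\nabla V_0$ is smooth [20, Thm. 9.1].

**Lemma 4.1.** *Let $\Sigma$ be a nondegenerate minimum of $V_0$, and let $V_1$ be smooth. Suppose that $\delta>0$ is small and that $F_1$ is $C^1$-close to $-\nabla V_1$ near $\Sigma$. Then $-\nabla V_0+\delta F_1$ contains a field $G$ on $\Sigma$, with $c=\delta$. As $\delta\to0$ and $F_1\to-\nabla V_1$, the embedding tends to the inclusion and $G\to-\nabla(V_1|_\Sigma)$, both in $C^1$.*

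*Consequently, on a closed manifold, if $V_1|_\Sigma$ realizes $\mathcal U$, then so does $V_0+\delta V_1$ for all small $\delta>0$.*

*Proof.* The restriction of $\pi$ to the perturbed invariant manifold is a $C^1$ diffeomorphism onto $\Sigma$. Let $\iota$ be its inverse. Since $D\pi\,\nabla V_0=0$, the field in this chart is exactly $\delta G$, where $G=(D\pi\,F_1)\circ\iota$. Thus $G\to-(D\pi\,\nabla V_1)|_\Sigma$ in $C^1$.

On $\Sigma$, the map $D\pi$ is the identity on $T\Sigma$. It annihilates the range of the Hessian of $V_0$, which is $T\Sigma^\perp$. So it is the orthogonal projection, which identifies the limit. The last assertion follows by transitivity. ∎

### 4.2 Harmonic Quartics

For a quartic form $Q$ on $\mathbb R^n$ and $r\ge1$, define a form on $\mathbb R^n\times\mathbb R^r$ by
$$\mathcal HQ(\xi,\zeta)=Q(\xi)-\frac{|\zeta|^2\Delta Q(\xi)}{2r}+\frac{|\zeta|^4\Delta^2Q}{8r(r+2)}. \tag{10}$$
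It is harmonic, since $\Delta|\zeta|^2=2r$ and $\Delta|\zeta|^4=4(r+2)|\zeta|^2$.

**Lemma 4.2.** *Let $V$ be smooth on a closed Riemannian manifold $X$, and let $\mathcal U$ be a $C^1$-neighborhood of $-\nabla V$. For all large $d$ there is a harmonic quartic form $h$ on $\mathbb R^d$ such that $-h|_{\mathbb S^{d-1}}$ realizes $\mathcal U$.*

*Proof.* The function $V$ itself realizes $\mathcal U$. We apply Lemma 4.1 three times.

*A polynomial on a sphere.* By Nash's theorem [21], $X$ embeds isometrically in a Euclidean space. Shrink the image and apply $t\mapsto(\cos t,\sin t)$ to each coordinate. This embeds $X$ in a unit sphere, isometrically up to a constant factor.

Take $V_0$ equal to the squared distance to $X$ near $X$, and let $V_1$ extend $V$. We obtain a smooth function on the sphere that realizes $\mathcal U$. By approximation in $C^2$, some polynomial does too. Let $j\ge2$ bound its degree.

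*A quartic form on a sphere.* Embed that sphere in a larger unit sphere $\mathbb S^{n-1}$ by
$$t\mapsto(\xi_0,\dots,\xi_j)=(1,t,t^{\otimes2},\dots,t^{\otimes j})/\sqrt{j+1}.$$
This multiplies the metric by a constant. Its image $\Sigma$ is a nondegenerate minimum of the quartic form
$$V_0=(|\xi_1|^2-\xi_0^2)^2+\sum_{i=1}^{j-1}|\xi_0\xi_{i+1}-\xi_1\otimes\xi_i|^2 .$$
Indeed, in the chart $\xi_i/\xi_0$ the defining equations are triangular, with independent differentials.

On $\Sigma$ the polynomial is a linear function of $\xi$, and $\xi_0$ is constant. So the polynomial is the restriction of a quartic form $V_1$. Hence the quartic form $Q=V_0+\delta V_1$ realizes $\mathcal U$ for small $\delta$.

*A harmonic quartic.* Let $d=n+r$ with any $r\ge1$. On $\mathbb S^{d-1}$,
$$V_0:=-\mathcal H(|\xi|^4)=-1+\Big(2+\frac{2(n+2)}r\Big)|\zeta|^2+O(|\zeta|^4).$$
So $\{\zeta=0\}$ is a nondegenerate minimum of $V_0$. On it, $V_1=\mathcal HQ$ restricts to $Q$. Take $h=-(V_0+\delta V_1)$ with $\delta$ small. ∎

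### 4.3 A Sphere of Critical Points

The leaves are the level sets of $|a|^2-|B|^2$. Every orbit of the scaling $(ta,B/t)$, $t>0$, with $a,B\ne0$ crosses $K_\kappa$ once and transversally. Hence $(\theta,\tau,W,P)$ are coordinates on $K_\kappa\cap\{v>0,\ z\ne0,\ B\ne0\}$.

**Lemma 4.3.** *Let $\mu=\mathcal N(0,I)$, let $d$ exceed an absolute constant, and let $N\ge5d^2$. Then $\phi$ does not depend on $\theta$, and it has a nondegenerate local minimum $\tau_0\in[\sqrt\nu/2,\sqrt\nu]$. There the minimizer is*
$$W=\alpha(I-\theta\theta^\top)+p\,\theta\theta^\top,\qquad P=q\theta,\qquad(\alpha,p,q)=(1,p_0,q_0)+O(1/d).$$

*Proof.* Rotational symmetry and uniqueness give the independence of $\theta$, the form of $(W,P)$, and $\lambda=l\theta$. Gaussian moments give
$$g(W)=((d-1)\alpha+3p)\theta,\qquad A(W)=(d-1)(1+\tfrac2N)\alpha^2+(2+\tfrac6N)p^2 .$$
The system (5)–(7) becomes
$$\begin{aligned}
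\big(1+\tfrac\epsilon\tau(1+\tfrac2N)\big)\alpha+\tfrac lN&=1,\\
\big(1+\tfrac\epsilon\tau(2+\tfrac6N)\big)p+(1+b)q+(1+\tfrac3N)l&=1,\\
(1+b)p+(1+(2+b)\tau)q+\tau l&=1,\\
(1+\tfrac3N)p+\tfrac{d-1}N\alpha+\tau q-\tfrac{\gamma\tau}dl&=0 .
\end{aligned}$$
We have $\nu\le1/5$, and $\epsilon/\tau=O(1/d)$ on the stated interval. So the coefficients differ by $O(1/d)$ from those of
$$\alpha=1,\qquad p+q+l=1,\qquad p+(1+2\tau)q+\tau l=1,\qquad p+\tau q=0,$$
and the same is true after applying $\tau\partial_\tau$. This last system has determinant $\pm(1+\tau^2)$ and solution $(1,p_0,q_0,l_0)$. By (8),
$$\tau^2\phi'=f(\tau)-\nu+O(\nu/d),$$
and $\tau\partial_\tau$ of the error is also $O(\nu/d)$. Now $f(\sqrt\nu/2)\le\nu/2$ and $f(\sqrt\nu)\ge10\nu/9$. Moreover, on the interval,
$$\tau f'=\frac{4\tau^2(1-3\tau^2)}{(1+\tau^2)^3}\ge\frac\nu5 .$$
Hence $\phi'$ has a zero at which $\phi''>0$. ∎

**Proposition 2.** *Let $d,N$ be as in Lemma 4.3, let $\kappa\in\mathbb R$, and let $h$ be a harmonic quartic form on $\mathbb R^d$. For small $\delta>0$, the flow for $\mu_{\delta h}$ on $K_\kappa$ contains a field $G_\delta$ on $\mathbb S^{d-1}$, embedded in $\{v>0,\ z\ne0\}$. As $\delta\to0$, we have $G_\delta\to\nabla h$ in $C^1$, and the embedding followed by $z/|z|$ tends to the identity.*

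*Proof.* By (4), the loss for $\mu_{\delta h}$ is exactly $L_0+\delta L_1$, where $L_0$ is the Gaussian loss.

The minimizers in Lemma 4.3 form a sphere $\Sigma\subset K_\kappa$ parametrized by $\theta$. It is a nondegenerate minimum of $L_0|_{K_\kappa}$: the Hessian of $\Phi$ in $(W,P)$ is positive definite, and its Schur complement in the $\tau$ direction is $\phi''(\tau_0)>0$. The orthogonal group acts isometrically on the weights, so the metric on $\Sigma$ is a multiple of the round one.

On $\Sigma$ we have
$$x^\top Wx=\alpha|x|^2+(p-\alpha)(\theta\cdot x)^2,\qquad |W^\top x|^2=\alpha^2|x|^2+(p^2-\alpha^2)(\theta\cdot x)^2 .$$
By (4) and Lemma 2.1, the perturbation therefore changes $\Phi$ on $\Sigma$ by $\frac\epsilon{\tau_0}\chi(\theta)$ times the constant
$$p^2-\alpha^2+2(p+\tau_0q)(p-\alpha)+\frac{d+4}N\Big(2\alpha(p-\alpha)+\frac{15(p-\alpha)^2}{d+8}\Big).$$
This constant equals $p_0^2-1+O(1/d)$, which is negative because $|p_0|\le1/4$. Thus $L_1|_\Sigma$ is a negative multiple of $h$. Apply Lemma 4.1 on the leaf. ∎

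### 4.4 Universality

Combining Lemma 4.2 with Proposition 2, we have

**Theorem 4.1.** *Let $V$ be a smooth function on a closed Riemannian manifold $X$, and let $\eta>0$. There is $d_0$ such that the following holds for all $d\ge d_0$, $N\ge5d^2$ and $\kappa\in\mathbb R$. For some harmonic quartic form $h$ with $\|h\|_\infty\le\eta$, the gradient flow for $\mu_h$ on $K_\kappa$ contains a vector field $G$ on $X$ with*
$$\|G+\nabla V\|_{C^1}<\eta .$$

**Remark 4.1.** The restriction of a gradient flow to an invariant submanifold is again a gradient flow. The restriction to gradient fields in Theorem 4.1 is therefore inherent.

**Corollary 1.** *Every Morse–Smale gradient flow on a closed manifold is topologically equivalent to the in-context flow on an invariant manifold that is attracting in its leaf. The dimension $d$ is large, $N\ge5d^2$, and $\|h\|_\infty$ is arbitrarily small.*

*Proof.* Such flows are $C^1$ structurally stable [22]. ∎

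In the next two corollaries, $d$ exceeds an absolute constant, $N\ge5d^2$, and $\kappa\in\mathbb R$ and $\eta>0$ are arbitrary.

**Corollary 2.** *For some $h$ with $\|h\|_\infty\le\eta$, the leaf $K_\kappa$ has at least $2^{d+1}$ asymptotically stable critical points that are not global minima.*

*Proof.* The form $\frac3{d+2}|x|^4-\sum_ix_i^4$ is harmonic. On the sphere it has nondegenerate maxima at the $2^d$ points $(\pm1,\dots,\pm1)/\sqrt d$. These sinks persist in Proposition 2 and have $z\neq0$. The symmetry $(a,B)\mapsto(-a,-B)$ doubles their number. ∎

**Corollary 3.** *For some $h$ with $\|h\|_\infty\le\eta$, there is a nonempty open set of initial conditions from which one weight $z_i$ changes sign at least $2^{\lfloor d/2\rfloor-2}$ times.*

*Proof.* Let $n=\lfloor d/2\rfloor-1$. On the unit sphere of $\mathbb R\oplus\mathbb C^n$, the circle
$$(1,e^{it},e^{2it},e^{4it},\dots,e^{2^{n-1}it})/\sqrt{n+1}$$
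is a nondegenerate minimum of
$$V_0=(|\xi_1|^2-\xi_0^2)^2+\sum_{j=1}^{n-1}|\xi_0\xi_{j+1}-\xi_j^2|^2 .$$
For $V_1=\xi_0^3\operatorname{Re}\xi_1$, the flow on the circle is $\dot t=c\sin t$ with $c>0$. As $t$ travels from near $0$ to near $\pi$, the coordinate $\operatorname{Re}\xi_n$ changes sign $2^{n-1}$ times.

Strict signs at finitely many times persist under small changes of the field and the embedding. They therefore survive Lemma 4.1, the last step of Lemma 4.2, and Proposition 2. They also survive small changes of the initial condition. ∎

**Remark 4.2.** In the simplified system for the same law, no weight changes sign more than twice. Indeed, $L=d/2$ whenever $v=0$, so $v$ vanishes at most once on a nonconstant trajectory, and $\dot U=vI-\gamma v^2U$.

### 4.5 Attractors for a Fixed Law

Exponentially many attractors also occur for ordinary input laws.

**Proposition 3.** *Fix $d\ge2$ and a regular $\mu$. For all large $N$, each nondegenerate local maximum $\theta_0$ of $\chi$ gives two suboptimal asymptotically stable critical points on every leaf. At these points $z/|z|\to\theta_0$ as $N\to\infty$. In particular, the uniform law on $[-\sqrt3,\sqrt3]^d$ has at least $2^{d+1}$ of them.*

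*Proof.* Put $\tau=t\sqrt\epsilon$. The coefficients of (5)–(7) are analytic in $(\theta,t,\sqrt\epsilon)$ for $t>0$. At $\epsilon=0$ the unique solution is $W=I-\theta\theta^\top$, $P=\theta$, $\lambda=0$. By (3), $\phi/\sqrt\epsilon$ extends analytically to $\epsilon=0$, where it equals
$$2t+\frac{m-3-\chi(\theta)}t .$$
The numerator is $\mathbb E(\theta\cdot x)^2(|x|^2-(\theta\cdot x)^2)>0$. So this function has a nondegenerate minimum with $\theta=\theta_0$. It persists for small $\epsilon$, and gives one attractor for each sign of $v$. For the cube, $\chi=-\frac65\sum_i\theta_i^4$. ∎

## 5. Analysis of the System Near the Critical Context Length

In this section $\mu$ is $M$-regular, and $d$ exceeds a constant depending only on $M$.

### 5.1 Location of the Critical Points

**Lemma 5.1.** *There is $C_0=C_0(M)$ with the following property. If $C_0d\le N\le5d^2$ and*
$$\partial_\tau\phi(\theta,\tau)\ge-\frac1{10(1+\tau)^2},$$
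*then $N\ge d^2$ and $1/6\le\tau\le1$.*

*Proof.* Here $\epsilon\le1/C_0$ and $\nu\ge1/6$. The quantities $b$, $1/d$ and $d/N$ are all $O(\epsilon)$. Put
$$\sigma=|P|+|k|+(1+\tau)^{-1}.$$
The hypothesis and (8) give $\epsilon A(W)/\tau^2=O(\sigma^2)$. By Lemma 3.1, $\|\mathcal AW\|^2=O(A(W))$. So (5) gives
$$\|W-(I-\theta k^\top)\|=O(\sqrt\epsilon\,\sigma).$$
Consequently $u=\theta-k+O(\sqrt\epsilon\,\sigma)$ and $g(W)/N=O(\epsilon(1+\sigma))$. Since $(1+\tau)\sigma\ge1$, equations (6) and (7) read
$$(1+\tau)P-(1-\tau)k=0,\qquad k-\tau P=\theta,$$
up to errors $O(\sqrt\epsilon\,(1+\tau)\sigma)$. The $2\times2$ coefficient matrix has determinant $1+\tau^2$, so its inverse has norm $O(1/(1+\tau))$. Hence
$$P=q_0\theta+O(\sqrt\epsilon\,\sigma),\qquad k=k_0\theta+O(\sqrt\epsilon\,\sigma).$$
For large $C_0$ this forces $\sigma=O(1/(1+\tau))$. Then $\|W-I\|=O(1)$ and $A(W)=d+O(\sqrt d)$. Thus (8) yields
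$$-\tfrac1{10}\le\tau^2\partial_\tau\phi=f(\tau)-\nu\big(1+O(d^{-1/2})\big)+O(\sqrt\epsilon).$$
As $\nu\ge1/6$, we get $f(\tau)\ge\nu/3\ge1/18$ for large $C_0$ and $d$. By (9), $\nu\le3/4$ and $1/6\le\tau\le1$. The bound on $\nu$ gives $N\ge d^2$. ∎

**Lemma 5.2.** *Uniformly for $N\ge d^2$, $\tau\in[1/6,1]$ and $\theta\in\mathbb S^{d-1}$,*
$$\phi=\phi_0(\tau)-\frac\epsilon\tau(1-p_0^2)\,s+O(d^{-2}), \tag{11}$$
$$\tau^2\partial_\tau\phi=f(\tau)-\nu+\frac{J(\tau,\nu,s)}d+O(d^{-2}). \tag{12}$$
*Here $\phi_0$ does not depend on $\theta$, and*
$$J=2f\cdot(\nu-\tau l_0)-\tau^2l_0^2-(1+\rho)\nu+\frac{2\nu^2}\tau+\nu\,(1-p_0^2+2\tau p_0p_0')\,s .$$

The proof is in Appendix A.

### 5.2 Behavior on the Two Sides of the Threshold

**Theorem 5.1.** *For each $M$ there are constants $C,d_0$ such that the following holds for every $M$-regular law in dimension $d\ge d_0$, with $N_*$ given by (1).*

- *If $Cd\le N\le N_*-C$, the Hessian has a negative eigenvalue at every critical point that is not a global minimum. Lebesgue almost every trajectory converges to a global minimum.*
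- *If $N\ge N_*+C$, a nonempty open set of trajectories converges to critical points that are not global minima.*

*Proof.* The function $f$ attains its maximum $1/4$ at $\tau_*=1/\sqrt3$. At this point
$$\tau_*l_0=\tfrac12,\qquad p_0=\tfrac{1-\sqrt3}4,\qquad p_0'=\tfrac{3(\sqrt3-1)}8,\qquad 1-p_0^2+2\tau_*p_0p_0'=\tfrac{9-\sqrt3}8 .$$
It follows that
$$16\,J(\tau_*,\tfrac14,2+\chi)=\sqrt3-1-4\rho+\tfrac{9-\sqrt3}2\,\chi ,$$
which increases with $\chi$. Put $\nu_*=\frac14+\frac1dJ(\tau_*,\frac14,2+\chi_{\max})$.

Since $N=d^2/\nu-m+1$, the value $\nu_*$ corresponds to $N=N_*+O(1)$. For any fixed $C'$ and large $C$, the two cases therefore imply $\nu\ge\nu_*+C'd^{-2}$ and $\nu\le\nu_*-C'd^{-2}$, respectively.

**Case $Cd\le N\le N_*-C$.** We claim that $\partial_\tau\phi<0$ everywhere. Otherwise Lemmas 5.1 and 5.2 give a point with $\tau\in[1/6,1]$ and
$$\nu\le f(\tau)+J/d+O(d^{-2}).$$
Then $\nu=\frac14+O(1/d)$. By (9) and the Lipschitz continuity of $J$, for an absolute $c>0$,
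$$\nu\le\nu_*-c(\tau-\tau_*)^2+O(|\tau-\tau_*|/d)+O(d^{-2})\le\nu_*+O(d^{-2}).$$
This is a contradiction for large $C'$.

Now consider a critical point. If $a\ne0$, then $B$ is the unique minimizer $B(a)$ of $L(a,\cdot)$, and $B(a)$ is smooth in $a$. There are four possibilities.

- $z\ne0$ and $v\ne0$. This requires $\partial_\tau\phi=0$, which is excluded.
- $z=0$ and $v\ne0$. Here $\min_BL(a,B)=L_*$, so the point is a global minimum.
- $z\ne0$ and $v=0$. Lemma 5.1 gives $\partial_\tau\phi\le-1/20$ for $\tau<1/6$. Along the smooth curve $v\mapsto(z,v,B(z,v))$ the loss thus drops by at least a positive multiple of $v^2$. So the Hessian has a negative eigenvalue.
- $a=0$. Use $L=\frac d2-v\operatorname{Tr}U-z\cdot Z+\frac12\mathbb E\hat y^2$. Along $(z,v,U,Z)=(0,t,U_0+trI,Z_0)$, the coefficient of $t^2$ is $-rd$ plus a constant independent of $r$. It is negative for large $r$.

The time-one map of the flow is a local diffeomorphism. For such a map, the points that converge to a fixed point with an eigenvalue of modulus greater than one form a null set [23, Thm. 2]. Lemma 2.2 completes this case.

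**Case $N\ge N_*+C$.** Let $\theta_0$ minimize $\phi(\cdot,\tau_*)$. We claim that $\partial_\tau\phi(\theta_0,\tau_*)>0$.

If $\nu\le1/5$, this is immediate from (12). Otherwise $\epsilon\ge1/(5d)$, and (11) gives $\chi(\theta_0)\ge\chi_{\max}-O(1/d)$. Then (12) gives
$$\tau_*^2\,\partial_\tau\phi(\theta_0,\tau_*)=(\nu_*-\nu)\big(1+O(1/d)\big)+O(d^{-2})>0 .$$

Let $L_\dagger$ be the infimum of $L$ on the cone $dv^2=\tau_*|z|^2$. It equals $L_*+\phi(\theta_0,\tau_*)/(2\gamma)$. (The points with $a=0$ have $L=d/2$, which is also the value at $B=0$.) By the claim, the open set
$$\Omega=\{dv^2<\tau_*|z|^2,\ L<L_\dagger\}$$
is nonempty. A trajectory that starts in $\Omega$ cannot reach the cone, even in the limit, because $L$ decreases. Its limit has $z\ne0$ and is not a global minimum. ∎

**Remark 5.1.** For Gaussian inputs, $N_*=4d^2-\sqrt3\,d$. For the uniform law on the cube, $N_*=4d^2-(\sqrt3+\frac{24}5)d+O(1)$. The leading term is the same for all regular laws.

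### 5.3 Hardness of Deciding Global Convergence

**Theorem 5.2.** *Fix $\beta\in(0,1)$. The following problem is coNP-hard. The input consists of $D\le d$ and $N$, in unary, and a harmonic quartic form $h$ on $\mathbb R^D$ with rational coefficients, promised to satisfy $\|h\|_\infty\le d^{-\beta}$. Decide whether almost every trajectory of the gradient flow for $\mu_h$ converges to a global minimum.*

*Proof.* Take a graph on $n$ vertices with clique number $\omega$, and an integer $2\le j\le n$. Deciding whether $\omega<j$ is coNP-complete. We may assume that $n$ exceeds an absolute constant.

Let $Q(\xi)=2\sum\xi_i^2\xi_{i'}^2$, summed over the edges $\{i,i'\}$. The Motzkin–Straus theorem [13] states that
$$\max_{|\xi|\le1}Q=1-1/\omega .$$
On the unit ball, $0\le\Delta Q\le4n$ and $0\le\Delta^2Q\le8n^2$. Take $r=24n^3$ in (10), and put $D=n+r$. On $\mathbb S^{D-1}$ we get
$$|\mathcal HQ-Q|\le\frac{3n}r=\frac1{8n^2},\qquad |\mathcal HQ|\le1 .$$
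Put $t=1-\frac1j-\frac1{2n^2}$. Then $t-\max\mathcal HQ$ is at least $\frac3{8n^2}$ if $\omega<j$. It is at most $-\frac3{8n^2}$ if $\omega\ge j$.

Fix an integer $\ell\ge9/(1-\beta)$, and set
$$d=n^\ell,\qquad h=\frac{n^9}d\,\mathcal HQ,\qquad c_D=\frac{12(9-\sqrt3)}{(D+4)(D+6)} .$$
Then $\|h\|_\infty\le d^{-\beta}$. By Lemma 2.1, $\mu_h$ is $4$-regular and
$$N_*=4d^2-\sqrt3\,d-c_Dn^9\max\mathcal HQ .$$
Choose an integer $N$ within $1$ of $4d^2-\sqrt3\,d-c_Dn^9t$. The instance is computable in polynomial time.

The difference $N_*-N$ is positive exactly when $\omega<j$. Its absolute value is at least $\frac38c_Dn^7-1$, which tends to infinity with $n$. By Theorem 5.1, almost every trajectory converges to a global minimum if and only if $\omega<j$. ∎

## 6. Conclusions

The simplified system gives little information about the phase portrait of the complete one. A family of nearly Gaussian laws shares a single simplified system and a single set of global minima. Within this family the complete flow displays every Morse–Smale gradient portrait, and its global convergence is coNP-hard to decide. An explicit description like that of [1] must therefore use more about the inputs than their closeness to a Gaussian.

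The invariant manifolds of Theorem 4.1 lie away from the global minima, and the motion on them is slow. We have not estimated the probability that a particular random initialization is attracted to them. Theorem 5.1 does not cover $N<Cd$ or general covariance matrices. These questions remain open here.

## Appendix A. Calculations for Lemma 5.2

Here $\epsilon=O(1/d)$, $\gamma=1+O(1/d)$, and $b$ and $1/N$ are $O(d^{-2})$.

### A.1 The Minimizer

At $(W,P)=(I-\theta\theta^\top,0)$, formula (3) gives $\Phi=O(1)$. At the minimizer, therefore,
$$\|W+\theta P^\top-I\|^2+2\tau|P|^2-2b|u||P|=O(1).$$
Since $|u|\le1+|P|+\|W+\theta P^\top-I\|$, both $P$ and $\|W-I\|$ are $O(1)$. By (6), so are $k$ and $\lambda$.

Put $W_0=I-\theta k^\top$. By (5) and Lemma 3.1, the matrix $(I+\frac\epsilon\tau T)W-W_0$ has operator norm $O(d^{-2})$. Hence
$$W=W_0-\tfrac\epsilon\tau TW_0+\mathcal E,\qquad\|\mathcal E\|_{\rm op}=O(d^{-2}). \tag{13}$$
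In particular $\operatorname{Tr}W=d+O(1)$. Applying Lemma 3.1 to $W-I$ gives $g(W)/N=\epsilon\theta+O(d^{-2})$. Also,
$$u=\theta-k-e+O(d^{-2}),\qquad e=\tfrac\epsilon\tau W_0^\top T\theta=O(1/d).$$
Up to $O(d^{-2})$, equations (6) and (7) become
$$(1+\tau)P-(1-\tau)k=e,\qquad k-\tau P=(1+\epsilon)\theta-e-\tfrac\tau d\lambda .$$
So $(P,k,\lambda)=(q_0,k_0,l_0)\theta+O(1/d)$. Set
$$e_1=\tfrac\epsilon\tau p_0s,\qquad e_2=\epsilon-\tfrac{\tau l_0}d .$$
Then $e\cdot\theta=e_1+O(d^{-2})$. Solving for the components along $\theta$ gives, up to $O(d^{-2})$,
$$\theta\cdot P=q_0(1+e_2)+\frac{\tau e_1}{1+\tau^2},\qquad \theta\cdot k=k_0(1+e_2)-\frac{e_1}{1+\tau^2}. \tag{14}$$
The components orthogonal to $\theta$ contribute only $O(d^{-2})$ to inner products among $P$, $k$, $\lambda$ and $e$.

### A.2 The Derivative

From $\operatorname{Tr}T=m-1$ and $\|T-I\|=O(1)$ we get $\|TW_0\|^2=d+O(1)$. Moreover,
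$$\langle W_0,TW_0\rangle=m-1-2k^\top T\theta+|k|^2s=m-1-(1-p_0^2)s+O(1/d).$$
Together with (13) and $R(W)/N=O(1/d)$, this gives
$$A(W)=d+1+\rho-(1-p_0^2)s-\frac{2\nu}\tau+O(1/d). \tag{15}$$
Since $p_0'=(\tau k_0-q_0)/(1+\tau^2)$, equation (14) gives
$$2P\cdot k=2q_0k_0(1+2e_2)+2p_0'e_1+O(d^{-2}).$$
Substituting this and (15) into (8) proves (12).

### A.3 The Value

By (13),
$$W+\theta P^\top-I=-\theta\lambda^\top-\tfrac\epsilon\tau TW_0+\mathcal E .$$
The sum of the first two terms has nuclear norm $O(1)$, so $\mathcal E$ changes the squared norm by $O(d^{-2})$. Using (3) and (7), we obtain
$$\phi=|\lambda|^2+2l_0e_1+2\tau|P|^2+\frac{\epsilon^2d}{\tau^2}+\frac{\tau l_0^2}d+\frac\epsilon\tau A(W)+O(d^{-2}).$$
By (14), the first three terms depend on $\theta$ only through $e_1$, up to $O(d^{-2})$. The coefficient of $e_1$ is
$$-2l_0k_0+2l_0+2\tau l_0q_0=2l_0(p_0+\tau q_0)=0 .$$
The remaining dependence on $\theta$ comes from (15). This proves (11). ∎
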